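# Nearly Submodular Is Harder than Submodular: Non-Monotone Subset Selection with a Small Submodularity Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far guarantees based on the *submodularity index (SmI)* of Zhou and Spanos can be improved. The task is to maximize a nonnegative, possibly non-monotone set function on $n$ elements under a cardinality constraint, using value queries. We assume that the SmI, over all location and candidate sets, is at least $-\delta$ for a given $\delta$. The Zhou–Spanos bound has leading constant $1/e\approx0.3679$, while exactly submodular functions now admit $0.464$. We show that almost none of this progress survives a small negative index. Exceeding the ratio $0.377$ takes exponentially many queries even when $\delta=O(\mathrm{OPT}/n^2)$, and this scale is sharp. Conversely, polynomially many queries suffice for expected value $0.368\,\mathrm{OPT}-5\delta$. The optimal ratio is therefore discontinuous at submodularity. Its limit as $\delta/\mathrm{OPT}\downarrow0$ exceeds $1/e$, but by less than $0.01$.

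## 1 Introduction

Many objectives in sensor placement and feature selection are only approximately submodular. In their study of directed information, Zhou and Spanos [1] introduced the SmI to measure the departure from submodularity. They bounded the value of random greedy [2] by $\mathrm{OPT}/e$ plus an SmI-dependent term, and argued that submodularity should be treated as a matter of degree.

For monotone objectives this view is justified. Their bound tends to the optimal constant $1-1/e$ as the index vanishes. Likewise, the ratio $1-e^{-\gamma}$ for submodularity ratio $\gamma$ [3] is continuous in $\gamma$ and optimal [4].

For non-monotone objectives, $1/e$ is no longer the benchmark. On exactly submodular functions it has been raised to $0.385$ [5], $0.401$ [6], $4/9$ [7] and $2\sqrt3-3\approx0.464$ [8], up to an arbitrarily small loss. The hardness bound has fallen from $0.478$ [9, 10] to $8/17$ [11] and about $0.4704$ [7]. To our knowledge, the last figure is also the best known hardness for a vanishing SmI. Work on non-monotone weak submodularity [12] analyzes random greedy and does not pass $1/e$. Strong lower bounds are known for pointwise perturbations of submodular functions [13], but such perturbations can have a large index.

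One might therefore expect the constant in [1] to rise to the submodular optimum, at a cost that vanishes with the normalized index. We show that it cannot. Our contributions, for nonnegative functions under a cardinality constraint, are the following.

1. We construct functions with index $-O(\mathrm{OPT}/n^2)$ on which subexponentially many queries give ratio at most $0.377$. Given a bound $\delta=o(\mathrm{OPT}/n^2)$ instead, every submodular ratio is recovered.
2. We give a polynomial-query algorithm with value $0.368\,\mathrm{OPT}-5\delta$ whenever all local indices are at least $-\delta$. So $1/e$ is not the exact limit.

Section 2 fixes notation. Section 3 formulates the problem and gives the lower bound. Section 4 gives the algorithm, and Section 5 draws consequences. All proofs are in the supplementary material that follows the references.

## 2 Preliminary

**Submodularity Index.** Let $|V|=n$ and $f:2^V\to\mathbb R_{\ge0}$, and write $f_S(A)=f(A\cup S)-f(A)$. For disjoint $S$ and $A$, the local index and the SmI of [1] are

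$$\varphi_f(S,A)=\sum_{x\in S}f_x(A)-f_S(A),\qquad \lambda_f(L,j)=\min_{\substack{A\subseteq L,\ S\cap A=\emptyset\\ 2\le|S|\le j}}\varphi_f(S,A).$$

**Definition 1.** For $\delta\ge0$, the function $f$ is *$\delta$-quasi-submodular* if $\lambda_f(V,n)\ge-\delta$.

The case $\delta=0$ is submodularity. The definition bounds every index $\lambda_f(L,j)$, so our lower bound applies whichever of them a guarantee uses. As a hypothesis for algorithms, it is stronger than that of [1], where the index is evaluated only at subsets of the output and for $j\le k$.

**Up-Concave Functions.** A function on a cube is *up-concave* if it is concave on every segment $[x,z]$ with $x\le z$ coordinatewise. A polynomial whose second partial derivatives are all nonpositive is up-concave. Unlike submodularity, up-concavity is preserved by pointwise infima, a fact used in robust optimization [14].

The multilinear extension of $f$ is $F(x)=\mathbb E f(R_x)$, where $R_x$ contains each $i$ independently with probability $x_i$. Products, quotients and exponentials of vectors are taken coordinatewise.

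## 3 Problem Formulation and Hardness Analysis

**Subset Selection with a Small Index.** An instance consists of a budget $k\ge1$, a number $\delta$, and a value oracle for a nonnegative $\delta$-quasi-submodular $f$. An algorithm may be randomized and may query any set, but it must return a set of size at most $k$. Put $\mathrm{OPT}=\max_{|S|\le k}f(S)$.

A sufficiently small violation can be repaired by adding a cut function.

**Proposition 1.** *An $\alpha$-approximation for nonnegative submodular functions under a cardinality constraint gives, with the same query bound, expected value at least $\alpha\,\mathrm{OPT}-\frac12nk\delta$ on every instance.*

We show that a quadratic multiplier of $\delta$ is unavoidable for every $\alpha>0.377$.

**A Family of Submodular Certificates.** We use the symmetry method of [15, 16], with directed hyperedges as building blocks, as in [9, 11]. A single submodular objective cannot give hardness below $0.464$, by [8]. We therefore use a different submodular polynomial at each symmetric point and take their infimum.

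The ground set will have two visible classes. The first is almost entirely useful, but contains a small hidden harmful part. The second is much larger than the budget and contains a small hidden useful part. Let $a$ be the selected fraction of the first class, and let $u,v$ be the selected fractions of the two hidden parts. The optimum is near $(a,u,v)=(1,0,1)$, while uninformed feasible sets are near the points $p_r=(r,r,0)$. Put

$$\alpha_0=\tfrac{16}{27}e^{-391/864}=0.37689\ldots$$

**Lemma 1.** *There are a continuous concave function $G:[0,1]\to[0,\alpha_0]$ and multilinear polynomials $\Phi_s(a,u,v)$, $s\in[0,1]$, with uniformly bounded coefficients, such that:*

1. *$\Phi_s$ is nonnegative and up-concave on $[0,1]^3$, and $\Phi_s(1,0,1)\ge1$;*
2. *$\Phi_s(p_r)\ge G(r)$ for all $r\in[0,1]$, with equality at $r=s$;*
3. *$\partial_u\Phi_s(p_s)=\partial_v\Phi_s(p_s)=0$.*

Property 3 says that the hidden parts are invisible to first order. The next lemma makes them exactly invisible nearby. It also introduces the selected fraction $b$ of the second class, in order to handle large queries.

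**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a smooth up-concave $W:[0,1]^4\to[0,1]$ such that:*

1. *$W(1,0,b,1)\ge1-\varepsilon$ for all $b$;*
2. *$W(a,u,b,v)=W(a,a,b,b)$ whenever $|u-a|\le\gamma$ and $|v-b|\le\gamma$;*
3. *$W(a,a,b,b)\le\alpha_0+3\varepsilon+b/\gamma$ for all $a,b$.*

Discretizing $W$ gives the main result.

**Theorem 1.** *There are absolute constants $C_0,c_0>0$ with the following property. For infinitely many $n$ there are a budget $k\ge n/C_0$ and a distribution over nonnegative functions on $n$ elements, all with the same $\mathrm{OPT}>0$ and with*

$$\lambda_f(V,n)\ge-\frac{C_0\,\mathrm{OPT}}{n^2},$$

*on which every randomized algorithm making at most $e^{c_0n}$ value queries has expected value at most $0.377\,\mathrm{OPT}$.*

Like Theorem 3 of [1], this theorem concerns general set functions. It does not restrict the sensor placement objective of [1], which is exactly submodular.

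## 4 A Performance Guarantee above $1/e$

**Properties of the Multilinear Extension.** The index does not keep $F$ close to a submodular function, but it does keep $F$ approximately up-concave.

**Lemma 3.** *Let $f\ge0$ be $\delta$-quasi-submodular. For $x\le z$ in $[0,1]^V$ and $t\in[0,1]$,*

$$F(z)\le F(x)+\langle\nabla F(x),z-x\rangle+\delta,\tag{1}$$

$$F((1-t)x+tz)\ge(1-t)F(x)+tF(z)-\delta.\tag{2}$$

*If $z\ge p$ on a set $O$ and $z\le q$ outside $O$, where $p,q\in[0,1]$, then*

$$F(z)\ge p(1-q)f(O)-2\delta.\tag{3}$$

**A Two-Phase Path.** Measured continuous greedy [17] obtains $1/e$ from inequalities of types (1) and (3). We precede its exponential path by a short straight segment. On this segment, (2) lets a bound proved at a later point strengthen the bounds at earlier points.

For $\rho\in[0,1]^V$, put

$$y=\frac{4\rho}{3+\rho},\qquad w=1-\frac y4,\qquad x(t)=1-\Big(1-\frac y{12}\Big)e^{-t\rho},\qquad \pi(\rho)=x(8/9).$$

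With $\nu=e^{-1/3}-\frac23$, define

$$\Gamma(\rho)=\int_0^{1/4}m(r)\,w\,\nabla F(ry)\,dr+\int_0^{8/9}e^{t-8/9}(1-x(t))\,\nabla F(x(t))\,dt,$$

$$m(r)=\tfrac43e^{-11/9}\Big(e^{4r}\mathbf 1[r\le\tfrac1{12}]+\tfrac{2\nu}3e^{4r/3}\Big).$$

**Lemma 4.** *Let $f\ge0$ be $\delta$-quasi-submodular. For every $\rho\in[0,1]^V$ we have $\pi(\rho)\le\rho$. For every $O$ with $f(O)>0$,*

$$F(\pi(\rho))+\langle\Gamma(\rho),\mathbf 1_O-\rho\rangle\ge0.36802\,f(O)-3\delta.$$

The linear term can be removed by online gradient ascent [18], following Pedramfar and Aggarwal [19]. Exponential and linear-fractional maps were used in that framework in [20, 7, 8]. The improvements in [7, 8] compare partial derivatives at different points, which a small index does not allow.

---

**Algorithm 1** Two-Phase Ascent for Subset Selection

Let $\zeta=10^{-6}$, and let $k_0$ be an absolute constant such that $(k+2)e^{-\zeta^2k/4}\le\zeta$ for all $k\ge k_0$.

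1. If $k<k_0$, search exhaustively.
2. Put $B=(n+1)\max_{|S|\le1}f(S)+\delta$ and $T=\lceil(n(n+1)/\zeta)^2\rceil$. If $B=0$, return $\emptyset$.
3. Start at $\rho_1=0$. For $j=1,\dots,T$, draw an unbiased estimate $\hat\Gamma_j$ of $\Gamma(\rho_j)$. Let $\rho_{j+1}$ be the Euclidean projection of $\rho_j+\hat\Gamma_j/(B\sqrt T)$ onto $\{\rho\in[0,1]^V:\sum_i\rho_i\le k\}$.
4. Choose $j\le T$ uniformly and draw $R=R_{(1-\zeta)\pi(\rho_j)}$. Return $R$ if $|R|\le k$, and $\emptyset$ otherwise.

---

**Theorem 2.** *For every nonnegative $\delta$-quasi-submodular $f$ and every $k$, Algorithm 1, given $\delta$, makes polynomially many value queries and returns a feasible set of expected value at least $0.368\,\mathrm{OPT}-5\delta$.*

The algorithm serves to locate the threshold and is not intended to be practical.

## 5 Consequences and Applications

**The Optimal Ratio Is Discontinuous.** Let $\alpha^*(t)$ be the supremum of the ratios attainable with polynomially many queries on instances with $\delta\le t\cdot\mathrm{OPT}$.

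**Corollary 1.** *For every $t>0$, we have $0.368-5t\le\alpha^*(t)\le0.377$. In contrast, $\alpha^*(0)\ge0.401$ by [6], and $\alpha^*(0)\ge2\sqrt3-3$ by [8].*

**The Constant and the Error Term.** The bound in [1] multiplies the pairwise index by $\binom k2$. A quadratic multiplier turns out to be necessary for any substantially better constant.

**Corollary 2.** *Consider polynomial-query guarantees $\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}-\beta\delta$ that hold on all instances, with $\alpha$ constant.*

| Multiplier $\beta$ | Constant $\alpha$ |
|---|---|
| $5$ | $0.368$ is attainable |
| $o(n^2)$ or $o(k^2)$ | at most $0.377$ |
| $nk/2$ | every ratio attainable for submodular functions is attainable |

**Continuous Optimization.** Nonnegative DR-submodular functions, whose gradients are coordinatewise nonincreasing, admit ratio $2\sqrt3-3-\varepsilon$ over down-closed convex sets [8]. This does not extend to up-concave functions.

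**Corollary 3.** *No algorithm making polynomially many value and gradient queries attains a ratio above $0.377$ for all smooth nonnegative up-concave functions on $[0,1]^n$ subject to $\sum_ix_i\le k$.*

## 6 Conclusion

For nonnegative non-monotone subset selection with value queries, a small SmI secures slightly more than the constant $1/e$ of [1]. It secures the submodular optimum only at the scale $\mathrm{OPT}/n^2$. We have placed the limiting ratio in $[0.368,0.377]$, but have not determined its exact value.

---

# Supplementary Material

## 1. Proofs for Section 3

### Proof of Proposition 1

For $q(S)=|S|(n-|S|)$, direct expansion gives

$$\varphi_q(S,A)=|S|(|S|-1).\tag{4}$$

Hence $g=f+\frac\delta2q$ has nonnegative local index whenever $|S|=2$. So $g$ is submodular and nonnegative. On feasible sets, $f\le g\le f+\frac12nk\delta$. Run the given algorithm on $g$. ∎

### Proof of Lemma 1

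**The profile.** Put

$$d=\tfrac{27}{32},\qquad c=d+\tfrac1{4d}=\tfrac{985}{864},\qquad s_0=\tfrac cd-1=\tfrac{256}{729},\qquad s_1=1-\tfrac1{2d}=\tfrac{11}{27}.$$

Then $s_0<s_1<1-\alpha_0<\frac34$. Define

$$P(r)=cr-dr^2,\qquad \psi(r)=(1-r)\Big(1+\ln\frac{\alpha_0}{1-r}\Big).$$

We have $\psi'(r)=\ln\frac{1-r}{\alpha_0}$, and

$$P+(1-r)P'=1-r+d(r-s_1)^2,\qquad \psi+(1-r)\psi'=1-r.\tag{5}$$

By the choice of $\alpha_0$, $P'(s_1)=\frac{391}{864}=\psi'(s_1)$. Then (5) gives $P(s_1)=\psi(s_1)$.

Let $G=P$ on $[0,s_1]$ and $G=\psi$ on $[s_1,\frac34]$. On $[\frac34,1]$, continue $G$ along its tangent line. Then $G$ is concave and $C^1$, with $G(0)=0$ and $G(1)=\frac14$. Its maximum is $G(1-\alpha_0)=\alpha_0$. On $[0,\frac34]$ we have $G''\le-2d$, and therefore $G\le P$ and $G'\le P'$ there.

We use the following test.

> (∗) Let $q$ be a polynomial of degree at most two with $-2d\le q''\le0$ and $q(1)\ge\frac14$. If $q$ is tangent to $G$ at some $s\le\frac34$, then $q\ge G$ on $[0,1]$.

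Indeed, on $[0,\frac34]$ the difference $q-G$ is convex and vanishes with its derivative at $s$. On $[\frac34,1]$ it is concave and nonnegative at both ends.

Each $\Phi_s$ will be a nonnegative combination of

$$a(1-u),\quad a(1-uv),\quad u(1-v),\quad v(1-u),\quad 1-a,\quad 1-v,\quad v.$$

On the cube these are nonnegative and have nonpositive second partial derivatives. So each $\Phi_s$ is nonnegative and up-concave.

**Case 1: $0\le s\le s_0$.** Put $\sigma=d(s_0-s)\ge0$ and $\tau=(c-ds)s^2/(1-s)$. Note that $d+\sigma=c-ds$. Let

$$\Phi_s=d\,a(1-u)+\sigma\,a(1-uv)+ds\,u(1-v)+\tau\,v(1-u).$$

Then $\Phi_s(p_r)=P(r)$. Since $P(1)=\frac8{27}>\frac14$, test (∗) gives property 2. At $p_s$,

$$\partial_u\Phi_s=-ds+ds=0,\qquad \partial_v\Phi_s=-(\sigma+d)s^2+\tau(1-s)=0.$$

Finally, $\Phi_s(1,0,1)=(c-ds)(1-s+s^2)/(1-s)$. This is at least $1$, because

$$864\big[(c-ds)(1-s+s^2)-(1-s)\big]=(1-3s)^2(29-81s)+(967s^2-595s+92).$$

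Here $81s\le256/9<29$, and the last quadratic has discriminant $354025-355856<0$.

**Case 2: $s_0<s\le1-\alpha_0$.** Put

$$\theta=\frac{G'(s)}{1-s},\qquad \eta=G(s)-\theta s,\qquad \tau=\frac{\eta+\theta s^2}{1-s}.$$

Since $0\le G'(s)\le c-2ds\le d(1-s)$, we have $0\le\theta\le d$.

To see that $\eta\ge0$, consider $N(r)=(1-r)G(r)-rG'(r)$. It vanishes at $s_0$, because $G(s_0)=ds_0$ and $G'(s_0)=d(1-s_0)$. On $[s_0,\frac34]$,

$$N'=-G-rG'-rG''\ge-P-rP'+2dr=dr(3r-2s_0)>0.$$

Hence $\eta=N(s)/(1-s)\ge0$. Let

$$\Phi_s=\theta\,a(1-u)+\theta s\,u(1-v)+\eta(1-v)+\tau\,v(1-u).$$

Its restriction $q(r)=\Phi_s(p_r)=\eta+\theta sr+\theta r(1-r)$ satisfies

$$q(s)=G(s),\qquad q'(s)=G'(s),\qquad q''=-2\theta,\qquad q(1)=G(s)\ge G(s_0)=\tfrac8{27}.$$

So (∗) gives property 2. At $p_s$,

$$\partial_u\Phi_s=-\theta s+\theta s=0,\qquad \partial_v\Phi_s=-\theta s^2-\eta+\tau(1-s)=0.$$

By (5),

$$\Phi_s(1,0,1)=\theta+\tau=\frac{G(s)+(1-s)G'(s)}{1-s}\ge1.$$

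**Case 3: $1-\alpha_0<s\le1$.** Here $G'(s)<0$. Put $\chi=G(s)+(1-s)G'(s)=\max\{1-s,\frac14\}$, and let

$$\Phi_s=|G'(s)|(1-a)+\chi(1-v)+v(1-u)+(\chi-1+s)v.$$

The map $r\mapsto\Phi_s(p_r)$ is the tangent line of $G$ at $s$, which gives property 2. At $p_s$ we have $\partial_u\Phi_s=0$ and $\partial_v\Phi_s=-\chi+(1-s)+(\chi-1+s)=0$. Also $\Phi_s(1,0,1)=\chi+s\ge1$.

All coefficients are uniformly bounded, since $G'$ is bounded and $1-s\ge\alpha_0$ in the first two cases. ∎

### Proof of Lemma 2

**Taking the infimum.** Let $\Phi=\inf_s\Phi_s$. It is nonnegative, Lipschitz and up-concave, and $\Phi(1,0,1)\ge1$. Put $\Delta=|u-a|+v$. For some constant $L\ge1$,

$$G(a)-L\Delta\le\Phi(a,u,v)\le G(a)+L\Delta^2.\tag{6}$$

The left inequality follows from $\Phi(p_a)=G(a)$ and the Lipschitz bound. For the right one, take $s=a$. By multilinearity and Lemma 1, $\Phi_a(a,u,v)-G(a)$ is a bounded multiple of $(u-a)v$.

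**Flattening.** Put

$$\mu=\frac{\varepsilon^2}{8L},\qquad r_0=\frac{\varepsilon}{2L},\qquad \omega=\frac{\mu}{L+1}<r_0,\qquad \Psi=\Phi-\varepsilon\Delta+\mu.$$

Since $\Delta$ is convex, $\Psi$ is up-concave. Define

$$H=2\varepsilon+\begin{cases}\min\{\Psi,G(a)\},&\Delta\le r_0,\\ \Psi,&\Delta>r_0.\end{cases}$$

Where $\Delta=r_0$, (6) gives $\Psi\le G(a)-\mu$, so $H=2\varepsilon+\Psi$ near every such point. Thus every point has a neighborhood on which $H$ agrees with a continuous up-concave function. Concavity on a segment is a local property, so $H$ is continuous and up-concave.

Since $\Delta\le2$, we have $H\ge0$ and $H(1,0,1)\ge1$. If $\Delta\le\omega$, then (6) gives $\Psi\ge G(a)$, so $H=G(a)+2\varepsilon$.

**Large queries.** Define the up-concave function

$$W_0(a,u,b,v)=\min\{1,\ H(a,u,v)+2b/\omega\}.$$

Then $W_0(1,0,b,1)=1$. If $|u-a|\le\omega/4$ and $|v-b|\le\omega/4$, then

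$$W_0(a,u,b,v)=\min\{1,\ G(a)+2\varepsilon+2b/\omega\}.\tag{7}$$

Indeed, if $b\le\omega/2$ then $\Delta\le\omega$. Otherwise both sides equal $1$.

**Smoothing.** Let $\xi$ have a smooth density with compact support in $(0,1)^4$. Put

$$W(z)=\mathbb E\,W_0\big((1-\kappa)z+\kappa\xi\big),$$

where $0<\kappa\le\omega/8$ is small enough that $|W-W_0|\le\varepsilon$. As a convolution, $W$ is smooth on the closed cube. As an average of up-concave functions, it is up-concave.

Take $\gamma=\omega/8$. If $|u-a|,|v-b|\le\gamma$, then (7) applies at every point in the average. This gives property 2. Properties 1 and 3 follow from $|W-W_0|\le\varepsilon$, (7) and $G\le\alpha_0$. ∎

### Proof of Theorem 1

**The instances.** Apply Lemma 2 with $\varepsilon=10^{-5}$. Fix an integer $M\ge1/(\varepsilon\gamma)$ large enough that

$$W(1-1/M,\ 0,\ 1/M^2,\ 1)\ge1-2\varepsilon.$$

For a large integer $\ell$, let $V=X\sqcup Y$ with $|X|=M\ell$ and $|Y|=M^2\ell$. Put $k=M\ell$, so that $n=(M+1)k$. Choose subsets $X'\subset X$ and $Y'\subset Y$ of size $\ell$ uniformly at random. Define

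$$z(S)=(a,u,b,v)=\Big(\frac{|S\cap X|}{|X|},\frac{|S\cap X'|}{\ell},\frac{|S\cap Y|}{|Y|},\frac{|S\cap Y'|}{\ell}\Big),$$

$$f(S)=W(z(S))+\varepsilon\,\frac{|S|(n-|S|)}{n^2}.$$

These functions take values in $[0,2]$. They differ only by relabeling, so they have the same optimum. The set $(X\setminus X')\cup Y'$ has size $k$ and shows that $\mathrm{OPT}\ge1-2\varepsilon$.

**The index.** Write $z(S)=\sum_{x\in S}z_x$, where $z_x\ge0$ and $\|z_x\|_2\le\sqrt2/\ell$. Let $K$ bound the operator norm of the Hessian of $W$. Take disjoint $S$ and $A$, and put $t=|S|$ and $z=z(A)$. Taylor's theorem and then up-concavity give

$$\sum_{x\in S}\big[W(z+z_x)-W(z)\big]\ge\langle\nabla W(z),z(S)\rangle-\frac{Kt}{\ell^2}\ge W(z+z(S))-W(z)-\frac{Kt}{\ell^2}.$$

Put $K'=KM^2(M+1)^2$. Together with (4), this gives

$$\varphi_f(S,A)\ge\frac{\varepsilon t(t-1)-K't}{n^2}\ge-\frac{(K'+\varepsilon)^2}{4\varepsilon n^2}.$$

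The constants do not depend on $\ell$, so this is the required bound.

**The queries.** Let $\bar f$ be defined like $f$, with $W(a,a,b,b)$ in place of $W(a,u,b,v)$. It does not depend on $X'$ or $Y'$.

Call $S$ *balanced* if $|u-a|<\gamma$ and $|v-b|<\gamma$. On balanced sets, $f=\bar f$. By Hoeffding's inequality [21], the mean of $\ell$ samples drawn without replacement from numbers in $[0,1]$ deviates from its expectation by at least $\gamma$ with probability at most $2e^{-2\gamma^2\ell}$. So a fixed set is unbalanced with probability at most $4e^{-2\gamma^2\ell}$.

Fix the random choices of an algorithm making at most $e^{\gamma^2\ell}$ queries, and run it on $\bar f$, stopping with output $\emptyset$ if it exceeds this budget or returns an infeasible set. The queries and output of this run do not depend on $X',Y'$. With probability at least $1-8e^{-\gamma^2\ell}$, all these sets are balanced. In that event the run on $f$ is identical.

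The output is feasible, so it has $b\le1/M\le\varepsilon\gamma$. By Lemma 2, its value in that event is at most $\alpha_0+4\varepsilon+\varepsilon/4$. Averaging over the algorithm's choices, for large $\ell$ we obtain

$$\mathbb Ef(S)\le\alpha_0+5\varepsilon<0.37695<0.377(1-2\varepsilon)\le0.377\,\mathrm{OPT}.$$

Since $\ell=n/(M(M+1))$, the theorem follows. ∎

## 2. Proofs for Section 4

### Proof of Lemma 3

Take independent uniform $U_i\in[0,1]$, and put $A=\{i:U_i\le x_i\}$ and $S=\{i:x_i<U_i\le z_i\}$. Then

$$\mathbb Ef_S(A)=F(z)-F(x),\qquad \mathbb E\sum_{i\in S}f_i(A)=\sum_i(z_i-x_i)\,\partial_iF(x).$$

Taking expectations in $\varphi_f(S,A)\ge-\delta$ proves (1).

Put $\phi(t)=F((1-t)x+tz)$. By (1), $\phi(1)\le\phi(t)+(1-t)\phi'(t)+\delta$. This says that $(\phi(t)-\phi(1)+\delta)/(1-t)$ is nondecreasing on $[0,1)$. Comparing with $t=0$ proves (2).

For (3), let $z^0$ equal $z$ on $O$ and zero elsewhere. We can write $z^0=(1-p)x'+p\mathbf 1_O$ with $0\le x'\le\mathbf 1_O$. We can also write $z=(1-q)z^0+qz'$ with $z^0\le z'\le1$. By (2) and $F\ge0$,

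$$F(z^0)\ge pf(O)-\delta,\qquad F(z)\ge(1-q)F(z^0)-\delta.$$

Combining the two gives (3). ∎

### Proof of Lemma 4

Since $y\le\frac43\rho$, we have $\pi(\rho)\le\frac y{12}+\frac89\rho\le\rho$.

Rescale $f$ and $\delta$ so that $f(O)=1$, and write $o=\mathbf 1_O$. Note that $0\le y\le1$ and $w\rho=\frac34y$. Put

$$g(r)=F(ry),\qquad D(r)=g(r)-r(1-r),\qquad \mathcal E(r)=\langle w\nabla F(ry),\,o-\rho\rangle.$$

Then $D(0)\ge0$, and

$$\langle\nabla F(ry),wo\rangle=\tfrac34g'(r)+\mathcal E(r).\tag{8}$$

We use one integration formula twice. If $D+hD'+Z\ge\kappa r-\epsilon$ on $[0,h/3]$, with $h>0$ and $\epsilon\ge0$, then multiplying by $e^{r/h}$ and integrating gives

$$D(h/3)+\frac1h\int_0^{h/3}e^{r/h-1/3}Z(r)\,dr\ge\kappa h\nu-\frac\epsilon3.\tag{9}$$

**Step 1: a bound at $r=\frac14$.** For $0\le r\le\frac14$, let $z=ry+wo$. On $O$ it equals $1-(\frac14-r)y$, which lies in $[\frac34+r,1]$. Outside $O$ it is at most $r$. By (1), (3) and (8),

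$$g+\tfrac34g'+\mathcal E\ge(\tfrac34+r)(1-r)-3\delta.$$

Equivalently, $D+\frac34D'+\mathcal E\ge\frac34r-3\delta$. By (9),

$$D(\tfrac14)+J_1\ge\tfrac9{16}\nu-\delta,\qquad J_1=\tfrac43\int_0^{1/4}e^{(4r-1)/3}\mathcal E(r)\,dr.\tag{10}$$

**Step 2: feeding the bound back.** For $0\le r\le\frac1{12}$, let $z=ry+\frac13wo$ and $p=\frac14+r$. On $O$ we have $z=\frac13-(\frac1{12}-r)y\in[p,\frac13]$. Define three points of the cube:

| | on $O$ | outside $O$ |
|---|---|---|
| $z^0$ | $z$ | $0$ |
| $z^1$ | $z$ | $y/4$ |
| $z^2$ | $1-(\frac34-3r)y$ | $y/4$ |

On $O$ we have $z^2\ge\frac14+3r$. Hence $y/4\le z^2$, and clearly $z^0\le z^1$. Moreover,

$$z^1=\tfrac23\cdot\tfrac y4+\tfrac13z^2,\qquad z=(1-4r)z^0+4rz^1.$$

By (3), $F(z^0)\ge p-2\delta$ and $F(z^2)\ge\frac34(\frac14+3r)-2\delta$. Since $g(\frac14)=\frac3{16}+D(\frac14)$, two applications of (2) give

$$F(z^1)\ge\tfrac34p+\tfrac23D(\tfrac14)-2\delta,\qquad F(z)\ge p(1-r)+\tfrac83rD(\tfrac14)-3\delta.$$

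Apply (1) from $ry$ to $z$ and use (8). After subtracting the contribution of $r(1-r)$, we get

$$D+\tfrac14D'+\tfrac13\mathcal E\ge\big(\tfrac14+\tfrac83D(\tfrac14)\big)r-4\delta.$$

Put $J_2=\frac43\int_0^{1/12}e^{4r-1/3}\mathcal E(r)\,dr$. By (9), (10) and $\nu=0.04986\ldots$,

$$D(\tfrac1{12})+J_2+\tfrac{2\nu}3J_1\ge\tfrac\nu{16}+\tfrac38\nu^2-2\delta\ge0.004-2\delta.\tag{11}$$

**Step 3: the exponential phase.** We have $x(0)=y/12$, $x'=(1-x)\rho$, and $x(t)\le1-\frac{11}{12}e^{-t}$. Put $\phi(t)=F(x(t))$. Applying (1) and (3) with $z=x+(1-x)o$ gives

$$\phi+\phi'+\langle(1-x)\nabla F(x),\,o-\rho\rangle\ge\tfrac{11}{12}e^{-t}-3\delta.$$

Multiply by $e^{t-8/9}$ and integrate over $[0,\frac89]$. Then substitute $\phi(0)=\frac{11}{144}+D(\frac1{12})$ and use (11). Since $e^{-8/9}(J_2+\frac{2\nu}3J_1)=\int_0^{1/4}m(r)\mathcal E(r)\,dr$, the result is

$$F(\pi(\rho))+\langle\Gamma(\rho),o-\rho\rangle\ge e^{-8/9}\Big(\frac{11}{144}+0.004+\frac{22}{27}\Big)-3\delta.$$

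The constant on the right is $0.368029\ldots$ ∎

### Proof of Theorem 2

For $k<k_0$, exhaustive search is exact and uses polynomially many queries. The case $\mathrm{OPT}=0$ is trivial. Assume otherwise, and let $o$ be the indicator vector of an optimal set.

The index bound at $A=\emptyset$ gives

$$f(S)\le(|S|+1)\max_{|S'|\le1}f(S')+\delta\le(|S|+1)(\mathrm{OPT}+\delta).\tag{12}$$

In particular, $0\le f\le B\le(n+1)(\mathrm{OPT}+\delta)$.

**Estimation.** The scalar weights $m(r)$ and $e^{t-8/9}$ in $\Gamma$ have total mass

$$1-e^{-8/9}+e^{-8/9}(1-e^{-1/3})\tfrac{1+2\nu}3<1.$$

Sample an integration point in proportion to these weights, and draw a random set $R$ at that point. Estimate each $\partial_iF$ by $f(R\cup\{i\})-f(R\setminus\{i\})$. Multiply by the total mass and by the coordinate factor $w_i$ or $1-x_i(t)$. This gives an unbiased estimate $\hat\Gamma\in[-B,B]^V$ from $2n$ queries.

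**Ascent.** Projection does not increase the distance to $o$. Expanding $\|\rho_{j+1}-o\|^2$ and summing over $j$ gives

$$\frac1T\sum_{j=1}^T\langle\hat\Gamma_j,o-\rho_j\rangle\le\frac{nB}{\sqrt T}\le\zeta(\mathrm{OPT}+\delta).$$

Take expectations and apply Lemma 4. For uniform $j$,

$$\mathbb EF(\pi(\rho_j))\ge0.36802\,\mathrm{OPT}-3\delta-\zeta(\mathrm{OPT}+\delta).$$

**Rounding.** Condition on $\rho_j$. By (2), $\mathbb Ef(R)\ge(1-\zeta)F(\pi(\rho_j))-\delta$.

Since $\pi(\rho_j)\le\rho_j$, the mean and variance of $|R|$ are at most $(1-\zeta)k$. Bernstein's inequality gives $\Pr(|R|>k)\le e^{-\zeta^2k/2}$, and $\mathbb E(|R|+1)^2\le(k+2)^2$. By (12) and Cauchy–Schwarz, discarding infeasible sets costs at most

$$(k+2)e^{-\zeta^2k/4}(\mathrm{OPT}+\delta)\le\zeta(\mathrm{OPT}+\delta).$$

The expected output value is therefore at least $(0.36802-3\zeta)\mathrm{OPT}-5\delta\ge0.368\,\mathrm{OPT}-5\delta$. ∎

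## 3. Proofs for Section 5

**Corollary 1.** The lower estimate is Theorem 2. For the upper estimate, apply Theorem 1 with $n$ large enough that $C_0/n^2\le t$. The value $\delta=C_0\mathrm{OPT}/n^2$ is common to all the instances, so supplying it reveals nothing. ∎

**Corollary 2.** The first and third rows are Theorem 2 and Proposition 1. For the second row, $\beta\delta=o(\mathrm{OPT})$ on the instances of Theorem 1, which forces $\alpha\le0.377$. ∎

**Corollary 3.** In the proof of Theorem 1, use the objective $x\mapsto W(\sum_ix_iz_i)$. It is smooth, nonnegative and up-concave, since every $z_i\ge0$. Hoeffding's inequality applies to a fixed fractional query as it does to a set. At a balanced point the objective agrees with its symmetric version on a neighborhood, so their gradients agree too. Feasible points still have $b\le1/M$. The rest of the query argument is unchanged. ∎
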